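# A Short Proof of the Optimal Error Bounds for Mean Estimation from Multiple-Choice Questions

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ agents holds a value in $[0,1]$ and reveals only which of $k$ intervals contains it. Kahng, Kehne and Procaccia (2020) proved that the best worst-case error of a randomized estimate of the sum is $\Theta(n/k^2)$ in mean squared error (MSE) and $\Theta(\sqrt n/k)$ in mean absolute error (MAE). We give a short, self-contained proof, with explicit constants for all $n\ge1$ and $k\ge2$. Both lower bounds come from a single expectation: the correlation of the error with a bounded random variable that is independent of the agents' answers.

## 1. Introduction

Suppose that the organizer of an event wants to predict attendance. The guests cannot be expected to name their exact probabilities of coming, but each can tick one of a few boxes, such as "unlikely," "maybe" and "likely." The organizer chooses the range that each box stands for, possibly at random, and must estimate the sum of the probabilities from the replies. Kahng et al. (2020), motivated by university admissions, answered the following question up to constant factors:

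> How small an error can be guaranteed with $n$ agents and $k$ choices per agent, when nothing is known about the values in advance?

Their estimator is simple. Most of their proof goes into showing that no estimator does better, and this is the part that we replace.

### 1.1. Our Approach and Results

We prove all of Theorem 1 of Kahng et al., which consists of an upper and a lower bound for each of the two error measures. Their separate computational results for known priors are not treated here.

Since MAE is at most the square root of MSE, two of the four bounds suffice: the upper bound on MSE and the lower bound on MAE. The former is the usual variance calculation.

For the latter, draw the values uniformly, and give each agent a sign recording whether its value lies in the left or the right half of its interval. Whatever the questions are, the answers reveal nothing about these signs. A mean-zero function of the signs is therefore uncorrelated with *every* estimate. We exhibit one, the sine of a multiple of their sum, whose product with the true sum has expectation $\Omega(\sqrt n/k)$. As a sine is bounded by $1$, the expected absolute error is at least that large.

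### 1.2. Related Work

The closest work is the original proof of Kahng et al. (2020), which is the only earlier proof of the theorem that we know. For the lower bounds, it characterizes the best aggregator for fixed questions. It then shows that equal intervals are the best questions, using Lagrange multipliers for MSE and a convexity and exchange argument for MAE. Finally, it bounds the resulting MAE using the De Moivre–Laplace theorem and a conditioning argument. Its MAE upper bound uses Hoeffding's inequality and a sum over tails. None of these steps is needed below. We retain their estimator, their variance calculation, and their use of uniform inputs together with the averaging argument of Yao (1977).

The estimator is a form of randomized rounding, whose MSE is also analyzed in distributed mean estimation (Suresh et al., 2017). In that literature, Ben-Basat et al. (2021) prove lower bounds for conveying one number with one bit, and Suresh et al. (2022) prove lower bounds for interval quantizers on concentrated data. These bounds concern squared error, and a lower bound on MSE does not by itself give the corresponding bound on MAE.

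Our sine is borrowed from harmonic analysis. Up to scaling, it is the imaginary part of a complex Riesz product, of the kind used by Salem & Zygmund (1947); see Blei (2014, Section 4.4) for background. Testing against such a product is a classical way to prove the $L^1$ Khintchine inequality. We do not invoke that inequality. Our contribution is to apply the test directly to the error of an arbitrary estimator, so that there is no need to find the best estimator first.

## 2. The Model

Fix $n\ge1$ and $k\ge2$. Agent $i\in[n]$ holds a value $p_i\in[0,1]$, and the quantity to be estimated is $\|p\|_1=\sum_i p_i$.

The question for agent $i$ is a partition of $[0,1]$ into intervals $B_{i,1},\dots,B_{i,k}$, of lengths $\ell_{i,1},\dots,\ell_{i,k}\ge0$. The restriction to intervals comes from the requirement of truthful elicitation (Lambert & Shoham, 2009), and we take it as part of the model, as Kahng et al. do. The agent's answer $b_i(p_i)$ is the index of the interval containing $p_i$.

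A *deterministic estimator* is a map $q=r\circ b$, where $b(p)=(b_1(p_1),\dots,b_n(p_n))$ and the *aggregator* $r:[k]^n\to\mathbb R$ is arbitrary. A *randomized estimator* draws the pair $(b,r)$ from a distribution that does not depend on $p$. The questions and the aggregator may be correlated in any way. Its worst-case errors are

$$
\mathsf{mse}(q)=\sup_{p\in[0,1]^n}\mathbb E\big[(\|p\|_1-q(p))^2\big],
\qquad
\mathsf{mae}(q)=\sup_{p\in[0,1]^n}\mathbb E\big|\|p\|_1-q(p)\big|.
$$

Because $(\mathbb E|Z|)^2\le\mathbb E[Z^2]$ for every random variable $Z$, we always have

$$
\mathsf{mae}(q)^2\le\mathsf{mse}(q).\tag{1}
$$

## 3. Worst-Case Guarantees

The estimator $\bar q$ of Kahng et al. draws independent uniform $u_1,\dots,u_n\in[0,1)$ and sets

$$
\bar b_i(p_i)=1+\lfloor(k-1)p_i+u_i\rfloor,
\qquad
\bar q(p)=\sum_{i=1}^n\frac{\bar b_i(p_i)-1}{k-1}.
$$

Their shifts are $s_i=u_i/(k-1)$. Each $\bar b_i$ is nondecreasing with values in $[k]$, so it defines a valid question.

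**Theorem 1** (Kahng et al., 2020, with explicit constants). *The estimator $\bar q$ satisfies*

$$
\mathsf{mse}(\bar q)\le\frac{n}{k^2},
\qquad
\mathsf{mae}(\bar q)\le\frac{\sqrt n}{k},
$$

*and every randomized estimator $q$ satisfies*

$$
\mathsf{mse}(q)\ge\frac{n}{16e\,k^2},
\qquad
\mathsf{mae}(q)\ge\frac{\sqrt n}{4\sqrt e\,k}.
$$

We prove one lemma for each direction, beginning with the analysis of $\bar q$.

**Lemma 1.** $\mathsf{mse}(\bar q)\le \dfrac{n}{4(k-1)^2}\le\dfrac n{k^2}$.

*Proof.* Fix $p$, and write $(k-1)p_i=a_i+z_i$ with $a_i$ an integer and $z_i\in[0,1)$. Then $\bar b_i(p_i)-1$ equals $a_i$ plus a Bernoulli variable of mean $z_i$. These Bernoulli variables are independent, and each has variance at most $1/4$. Hence $\bar q(p)$ has mean $\|p\|_1$ and variance at most $n/(4(k-1)^2)$. Finally, $2(k-1)\ge k$. $\square$

For the other direction we analyze a deterministic estimator on a random input.

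**Lemma 2.** *If $q$ is deterministic and $p$ is uniform on $[0,1]^n$, then*

$$
\mathbb E\big|\|p\|_1-q(p)\big|\ge\frac{\sqrt n}{4\sqrt e\,k}.
$$

*Proof.* Let $\sigma_i=-1$ if $p_i$ lies to the left of the midpoint of its interval, and $\sigma_i=+1$ otherwise. Given the answers, the $p_i$ are independent and uniform on their intervals. Thus the $\sigma_i$ are independent fair signs, jointly independent of $b(p)$. Put

$$
T=\sin\big(\theta(\sigma_1+\dots+\sigma_n)\big),
\qquad \theta=\arcsin(1/\sqrt n).
$$

The variable $T$ has mean zero by symmetry and is independent of $q(p)$, so $\mathbb E[q(p)T]=0$. Since $|T|\le1$,

$$
\mathbb E\big|\|p\|_1-q(p)\big|
\ \ge\ \mathbb E\big[(\|p\|_1-q(p))\,T\big]
\ =\ \sum_{i=1}^n\mathbb E[p_iT].\tag{2}
$$

To compute $\mathbb E[p_iT]$, fix $p_i$ and average over the other $n-1$ signs one at a time. Each average contributes a factor $\cos\theta$, because $\tfrac12\sin(x+\theta)+\tfrac12\sin(x-\theta)=\sin x\cos\theta$. What remains of $T$ is $\sin(\theta\sigma_i)=\sigma_i\sin\theta$. Therefore

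$$
\mathbb E[p_iT]=\sin\theta\,\cos^{n-1}\theta\cdot\mathbb E[p_i\sigma_i].
$$

The trigonometric factor equals $1$ when $n=1$. For $n\ge2$ it is

$$
\sin\theta\,\cos^{n-1}\theta
=\frac1{\sqrt n}\Big(1+\frac1{n-1}\Big)^{-(n-1)/2}
\ge\frac1{\sqrt{en}}.
$$

For the other factor, consider an interval of length $\ell$. Its two halves have probability $\ell/2$ each and their midpoints are $\ell/2$ apart, so it contributes $\ell^2/4$ to $\mathbb E[p_i\sigma_i]$. The $k$ lengths sum to $1$, so Cauchy–Schwarz gives

$$
\mathbb E[p_i\sigma_i]=\frac14\sum_{j=1}^k\ell_{i,j}^2\ge\frac1{4k}.
$$

Each of the $n$ terms in (2) is thus at least $1/(4k\sqrt{en})$. $\square$

*Proof of Theorem 1.* Lemma 1 and (1) give both upper bounds. Now let $q$ be randomized, and let $p$ be uniform and independent of $q$. A supremum is at least an average, and Lemma 2 applies to each realization of $q$, so

$$
\mathsf{mae}(q)
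\ge\mathbb E_p\,\mathbb E_q\big|\|p\|_1-q(p)\big|
=\mathbb E_q\,\mathbb E_p\big|\|p\|_1-q(p)\big|
\ge\frac{\sqrt n}{4\sqrt e\,k}.
$$

The lower bound on $\mathsf{mse}(q)$ follows from (1). $\square$

## 4. Discussion

We close with two further uses of the same idea. Neither is needed for Theorem 1.

First, the lower bounds hold unchanged when the questions are arbitrary measurable partitions into $k$ sets. Define $\sigma_i$ by splitting each set $B$, of measure $\ell$, at a median $m$. The signs are still fair and independent of the answers, and $B$ contributes

$$
\int_B|x-m|\,dx\ \ge\ \int_0^{\ell/2}(\ell-2t)\,dt=\frac{\ell^2}4
$$

to $\mathbb E[p_i\sigma_i]$, because at most $2t$ of its measure lies within distance $t$ of $m$. The rest of the proof is the same. Restricting the questions to intervals for the sake of truthfulness therefore costs at most a constant factor.

Second, on the way to the theorem, Kahng et al. show that equal intervals with midpoint reports are *exactly* optimal for uniform $p$, under both measures. A different choice of $T$ recovers this fact too. Fix a deterministic $q$ and let $Z=\|p\|_1-q(p)$. Write $p_i=M_i+L_iU_i$, where $M_i$ and $L_i$ are the midpoint and length of the interval containing $p_i$. Then $(U_1,\dots,U_n)$ is uniform on $[-\frac12,\frac12]^n$ and independent of the answers, and $\mathbb E[L_i]=\sum_j\ell_{i,j}^2\ge1/k$.

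Let $S=\sum_iU_i$, and take $T=\operatorname{sgn}S$ or $T=S$. In either case $T$ has mean zero and is independent of the answers, and $\mathbb E[U_iT]=\mathbb E[ST]/n\ge0$ by symmetry. Hence

$$
\mathbb E[ZT]=\sum_{i=1}^n\mathbb E[L_i]\,\mathbb E[U_iT]\ge\frac{\mathbb E[ST]}k.
$$

The first choice gives $\mathbb E|Z|\ge\mathbb E|S|/k$. The second, with Cauchy–Schwarz, gives $\mathbb E[Z^2]\ge\mathbb E[S^2]/k^2=n/(12k^2)$. The distribution of $S$ does not depend on $q$, and equal intervals with midpoint reports have $Z=S/k$, so they attain both bounds.
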